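\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Proof of the Worst-Case Bounds for Parallel Momentum Methods With Biased Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum methods in distributed learning often run on biased gradients. Beikmohammadi, Khirirat and Magn\'usson proved worst-case bounds for this setting, for general non-convex and for $\mu$-PL problems. We give a short, self-contained proof of their theorem, with its original hypotheses and constants. For non-convex problems, we show that a quadratic model of the objective satisfies exactly the descent inequality of biased gradient descent. This needs no recursion for the error of the momentum vector, no Young's inequality, and no quadratic step-size condition. The $\mu$-PL bound prescribes its own Lyapunov function, and it follows from the same two starting inequalities and one use of Young's inequality. As a by-product, the admissible relative error grows from $B\le 1/2$ at best to the full range $B<1$, which covers all contractive compressors.
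\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} learning models are commonly trained by $n$ workers that report to one server. Worker $i$ holds a differentiable loss $f_i$, and the common task is
\begin{align}\label{eqn:problem}
\mathop{\text{minimize}}_{x\in\mathbb{R}^d}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{align}
In round $k$, each worker sends an estimate $\tilde\nabla f_i(x^k)$ of its gradient. The server thus knows $\nabla f(x^k)$ up to the error
\begin{align*}
\eta^k=\frac1n\sum_{i=1}^n\tilde\nabla f_i(x^k)-\nabla f(x^k).
\end{align*}
Given $x^0,v^{-1}\in\mathbb{R}^d$, a step-size $\gamma>0$ and a weight $\beta\in(0,1]$, the parallel momentum method sets
\begin{align}\label{eqn:method}
v^k=(1-\beta)v^{k-1}+\beta\big(\nabla f(x^k)+\eta^k\big),\qquad x^{k+1}=x^k-\gamma v^k .
\end{align}
The case $\beta=1$ is stochastic gradient descent (SGD).

Compression, clipping and meta-learning all produce errors $\eta^k$ with non-zero mean. For SGD this causes little difficulty. If $f$ is $L$-smooth and $\gamma\le 1/L$, then
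\begin{align}\label{eqn:sgd}
f(x^{k+1})\le f(x^k)-\frac\gamma2\big(\|\nabla f(x^k)\|^2-\|\eta^k\|^2\big),
\end{align}
and it remains to sum over $k$. For $\beta<1$, inequality \eqref{eqn:sgd} fails. Beikmohammadi, Khirirat and Magn\'usson \cite{bkm} nevertheless obtained bounds of the same type, by controlling the squared distance between the momentum vector and the gradient, which we call the tracking error. They estimate this error twice, before and after the update of $x^k$. They then form a Lyapunov inequality with a free weight and three coefficients. Finally, for each of two weights, they evaluate the coefficients and solve a quadratic inequality for $\gamma$ with a lemma from \cite{ef21}.

\subsection{Contributions}
\noindent We prove both parts of \cite[Theorem~1]{bkm} as stated there, using only smoothness and elementary facts about the Euclidean norm.

For the non-convex part we use a different argument. The tracking error $\|v-g\|^2$ is quadratic in the gradient $g$, but $\|v-g\|^2-\|g\|^2$ is \emph{affine} in $g$. Its change under a step along $v$ is therefore a single inner product. Adding a multiple of it to $f$ restores \eqref{eqn:sgd} exactly, and the proof ends as it does for SGD. The resulting bound allows larger step-sizes, holds for every relative error $B<1$, and has the best possible residual term.

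For the $\mu$-PL part the gain is in economy, not in method. That statement names the Lyapunov function of \cite{bkm}, and we keep the one Young's inequality used there. However, we apply the momentum update only once, at the end. A single constant then replaces the three coefficients, and neither the tracking recursion nor the step-size lemma is needed.

\subsection{Organization}
\noindent Section~\ref{sec:related} discusses earlier analyses. Section~\ref{sec:conv} states the descent lemma and the theorem, and Section~\ref{sec:app} draws two further consequences. The complete proof of the theorem is in Sections~\ref{pf:lemma} and~\ref{pf:thm}, and it does not depend on Section~\ref{sec:app}. Section~\ref{sec:concl} concludes.

\section{Related Works}\label{sec:related}
\noindent We group earlier work by its model of the gradient error, and indicate which ideas we borrow.

\subsection{Unbiased Gradient Estimation}
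\noindent Three techniques for the stochastic version of Polyak's method \cite{polyak} are relevant here. The first follows an extrapolated point that moves like an SGD iterate. It was used for exact gradients in \cite{ghadimi}, and for stochastic gradients in, e.g., \cite{liu,wang}. The second derives a recursion for the tracking error \cite{cutkosky,fatkhullin,gao}. The proof in \cite{bkm} is of this kind. Our starting inequality \eqref{eqn:smoothstep} is standard in that line of work; see \cite[Lemma~2]{page}.

The third technique uses a Lyapunov function that combines $f(x)$, $\|v\|^2$ and the cross term $\langle\nabla f(x),v\rangle$. Gadat, Panloup and Saadane \cite{gadat}, who trace the cross term to Haraux, prove almost-sure convergence in this way. Gess and Kassing \cite{gess} obtain linear rates under a PL condition, subject to a system of inequalities for the coefficients. The same inner product is estimated directly in \cite[Appendix~B]{defossez}. Our function $V^k$ belongs to the family in \cite{gadat,gess}, where the noise is a martingale difference. What we add is a choice of coefficients for which \eqref{eqn:sgd} holds along every trajectory, whatever the errors are. We have not found this inequality in the literature.

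\subsection{Biased Gradient Estimation - Specific Cases}
\noindent Momentum has been analyzed together with shuffling \cite{tran}, with clipping \cite{zhang}, and with compression and error feedback \cite{fatkhullin}. Each of these analyses exploits the particular source of the bias. Like \cite{bkm}, we use only a second-moment bound on the error.

\subsection{Biased Gradient Estimation - General Cases}
\noindent Ajalloeian and Stich \cite{ajalloeian} treat SGD with relative and absolute bias, for non-convex and PL problems. For momentum, an asymptotic result goes back to Ruszczy\'nski and Syski \cite{ruszczynski}. A recent decentralized analysis \cite{xu} assumes a relative bias ratio of at most $1/256$. The closest work is \cite{bkm} itself. It contains the only earlier proof of Theorem~\ref{thm:main} that we know, and it is our point of comparison.

\section{Convergence of Parallel Momentum Methods with Biased Gradients}\label{sec:conv}
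\noindent We work under the assumptions of \cite{bkm}. The first two concern the objective.

\begin{assumption}[Smoothness and lower boundedness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.
\end{assumption}

As usual, this gives
\begin{align}\label{eqn:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\qquad x,y\in\mathbb{R}^d .
\end{align}

\begin{assumption}[Polyak--\L{}ojasiewicz (PL) condition]\label{as:pl}
There is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for every $x$.
\end{assumption}

\textbf{\textit{Descent inequalities for momentum methods.}} Throughout, we write
\begin{align*}
r=\frac{1-\beta}{\beta},\qquad F^k=f(x^k)-f^\star,\qquad g^k=\nabla f(x^k),\qquad e^k=\|v^{k-1}-g^k\|^2,
\end{align*}
so that $1+r=1/\beta$. We use the two Lyapunov functions
\begin{align*}
V^k=F^k+\frac{\gamma r}{2}\big(e^k-\|g^k\|^2\big)\qquad\text{and}\qquad \phi^k=F^k+2\gamma r\,e^k .
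\end{align*}
The second appears in the statement of \cite[Theorem~1]{bkm}. The first is a quadratic model of $f-f^\star$, built at $x^k$ and evaluated at the extrapolated point $x^k-\gamma r v^{k-1}$ of \cite{ghadimi}; see \eqref{eqn:positive}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, the iterates \eqref{eqn:method} satisfy the following for arbitrary errors $\eta^k$.
\begin{enumerate}
\item If $\gamma L(1+2r)\le1$, then
\begin{align}\label{eqn:V}
V^{k+1}\le V^k-\frac\gamma2\big(\|g^k\|^2-\|\eta^k\|^2\big).
\end{align}
\item If $\gamma L(1+\sqrt\alpha)\le1$ for $\alpha=4r(1+2/\beta)$, then, with $D=2-\beta/2-\beta^2$,
\begin{align}\label{eqn:phi}
\phi^{k+1}\le F^k-\frac\gamma2\|g^k\|^2+\gamma D\big(re^k+\|\eta^k\|^2\big).
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf:lemma}.
\end{proof}

Randomness enters only through the last assumption.

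\begin{assumption}[Affine variance]\label{as:noise}
There are $B,C\ge0$ such that $\E\|\eta^k\|^2\le B\,\E\|g^k\|^2+C$ for every $k\ge0$.
\end{assumption}

By induction, Assumptions~\ref{as:smooth} and~\ref{as:noise} make $x^k$, $g^k$, $\eta^k$ and $v^k$ square integrable. All expectations below are therefore finite.

\begin{theorem}[{\cite[Theorem~1]{bkm}}]\label{thm:main}
Apply method \eqref{eqn:method} to Problem \eqref{eqn:problem} under Assumptions~\ref{as:smooth} and~\ref{as:noise}.
\begin{enumerate}
\item (Non-convex problems) Put $\alpha=2(1-\beta)(\beta+2)/\beta^2$. Suppose that $(1-\beta^2/2)B\le1/4$ and $0<\gamma\le\frac{1}{L(\sqrt\alpha+1)}$. Then, for every $K\ge1$,
\begin{align*}
\min_{0\le k\le K-1}\E\|\nabla f(x^k)\|^2\le\frac{\Theta_0}{K}+4(1-\beta^2/2)C,\qquad\text{where }\ \Theta_0=\frac4\gamma F^0+4re^0 .
\end{align*}
\item ($\mu$-PL problems) Put $\alpha=4(1-\beta)(\beta+2)/\beta^2$. Suppose that Assumption~\ref{as:pl} holds, that $(2-\beta/2-\beta^2)B\le1/4$, and that $0<\gamma\le\min\big(\frac1{L(\sqrt\alpha+1)},\frac\beta{2\mu}\big)$. Then, for every $K\ge0$,
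\begin{align*}
\E[\phi^K]\le(1-\mu\gamma/2)^K\phi^0+\frac2\mu(2-\beta/2-\beta^2)C .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:thm}.
\end{proof}

\begin{remark}\label{rem:sharp}
The proof of Part~1 gives more. For every $B<1$ and every $\gamma\le\frac{1}{L(1+2r)}=\frac{\beta}{(2-\beta)L}$,
\begin{align}\label{eqn:sharp}
\frac1K\sum_{k=0}^{K-1}\E\|g^k\|^2\le\frac{1}{1-B}\left(\frac{2V^0}{\gamma K}+C\right).
\end{align}
Neither the range of $B$ nor the residual $C/(1-B)$ can be improved. Indeed, take $f(x)=L\|x\|^2/2$, $v^{-1}=0$ and $\eta^k=-g^k$, so that the method never moves. Assumption~\ref{as:noise} then holds whenever $(1-B)\|g^0\|^2\le C$.
\end{remark}

\begin{remark}
For $K=1$ and $C=0$, Part~2 says that $\phi$ itself contracts in one step from every initial state. Any proof at full strength must therefore establish this property of $\phi$, which is why Lemma~\ref{lem:descent} has a second part. A linear rate for the objective values can also be obtained from $V^k$ alone, as we show next.
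\end{remark}

\section{Applications}\label{sec:app}
\noindent Both parts of Theorem~\ref{thm:main} force $B\le1/2$. We record two consequences of working with $V^k$ that go beyond this range.

\subsection{$\mu$-PL Problems with Large Relative Error}
\noindent Under the PL condition, \eqref{eqn:sgd} gives biased SGD the contraction factor $1-\mu\gamma(1-B)$. Momentum attains the same factor. The condition $\mu\le L$ below is automatic unless $f$ is constant, by \eqref{eqn:reversePL}.

\begin{proposition}\label{prop:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $\mu\le L$ and $B<1$. If $0<\gamma\le\frac{\beta}{(2-\beta)L}$, then
\begin{align*}
\E[f(x^K)-f^\star]\le2\big(1-\mu\gamma(1-B)\big)^KV^0+\frac{2C}{\mu(1-B)} .
\end{align*}
\end{proposition}
\begin{proof}
See Section~\ref{pf:pl}.
\end{proof}

\subsection{Compressed Momentum Methods}
\noindent Suppose that worker $i$ computes a stochastic gradient $h_i^k$ and sends $\tilde\nabla f_i(x^k)=Q(h_i^k)$, where $Q$ is a contractive compressor such as Top-$K$ sparsification. The value of $B$ given for this method in \cite[Proposition~1]{bkm} is at least $7/8$, so it cannot be inserted in Theorem~\ref{thm:main}. The range $B<1$ removes this obstacle. For completeness, we prove a variant of that estimate.

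\begin{proposition}\label{prop:comp}
Let $0\le q<1$. Suppose that $\|Q(x)-x\|\le q\|x\|$ and $\|\nabla f_i(x)-\nabla f(x)\|\le\delta$ for all $x$ and $i$, and that $\E\|h_i^k-\nabla f_i(x^k)\|^2\le\sigma^2$ for all $i$ and $k$. Then Assumption~\ref{as:noise} holds with $B=q$ and $C=(\delta+2\sigma)^2/(1-q)$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:comp}.
\end{proof}

Hence \eqref{eqn:sharp} and Proposition~\ref{prop:pl} apply at every compression level, with a step-size that does not depend on $q$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{pf:lemma}
\noindent Let $u^k=\|v^k-g^k\|^2$. Since $-2\langle g^k,v^k\rangle=u^k-\|g^k\|^2-\|v^k\|^2$, inequality \eqref{eqn:smooth} gives
\begin{align}\label{eqn:smoothstep}
\frac2\gamma(F^{k+1}-F^k)\le u^k-\|g^k\|^2-(1-\gamma L)\|v^k\|^2 .
\end{align}
Since $v^k-g^k=(1-\beta)(v^{k-1}-g^k)+\beta\eta^k$, convexity of the squared norm gives
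\begin{align}\label{eqn:average}
u^k/\beta\le re^k+\|\eta^k\|^2 .
\end{align}
In both parts, the last term of \eqref{eqn:smoothstep} absorbs the change of the gradient, which obeys $\|g^{k+1}-g^k\|\le\gamma L\|v^k\|$.

\medskip
\noindent\textbf{Part 1) The inequality for $V^k$.} We have $2r\gamma L\le1-\gamma L$. Expanding the squares,
\begin{align*}
r\big(e^{k+1}-\|g^{k+1}\|^2\big)-r\big(u^k-\|g^k\|^2\big)=2r\langle v^k,g^k-g^{k+1}\rangle\le(1-\gamma L)\|v^k\|^2 .
\end{align*}
Adding \eqref{eqn:smoothstep} and using $1+r=1/\beta$ yields
\begin{align}\label{eqn:half}
V^{k+1}\le F^k+\frac{\gamma}{2\beta}\big(u^k-\|g^k\|^2\big).
\end{align}
Substituting \eqref{eqn:average} gives \eqref{eqn:V}.

\medskip
\noindent\textbf{Part 2) The inequality for $\phi^k$.} We have $\alpha\gamma^2L^2\le(1-\gamma L)^2\le1-\gamma L$. By \eqref{eqn:young} with $\theta=\beta/2$,
\begin{align*}
4re^{k+1}-4r(1+\beta/2)u^k\le\alpha\|g^k-g^{k+1}\|^2\le(1-\gamma L)\|v^k\|^2 .
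\end{align*}
Adding \eqref{eqn:smoothstep} and using $1+4r(1+\beta/2)=2D/\beta$ yields $\phi^{k+1}\le F^k-\frac\gamma2\|g^k\|^2+\gamma Du^k/\beta$. Substituting \eqref{eqn:average} gives \eqref{eqn:phi}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:thm}

\subsubsection{Non-convex problems}
Let $\gamma L(1+2r)\le1$ and $B<1$. By \eqref{eqn:smooth} and $\gamma rL\le1$,
\begin{align}\label{eqn:positive}
V^K=F^K-\gamma r\langle g^K,v^{K-1}\rangle+\frac{\gamma r}2\|v^{K-1}\|^2\ge f(x^K-\gamma rv^{K-1})-f^\star\ge0 .
\end{align}
Summing \eqref{eqn:V} over $k<K$ thus gives $\sum_{k<K}(\|g^k\|^2-\|\eta^k\|^2)\le2V^0/\gamma$. Taking expectations and using Assumption~\ref{as:noise} proves \eqref{eqn:sharp}.

Part~1 is a special case. Its hypotheses give $\sqrt\alpha\ge2r$ and $B\le1/2$, so \eqref{eqn:sharp} applies, with right-hand side at most $4V^0/(\gamma K)+2C$. Finally, $4V^0/\gamma\le\Theta_0$ and $2\le4(1-\beta^2/2)$.

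\subsubsection{$\mu$-PL problems}
Here $\alpha=4r(1+2/\beta)$, so \eqref{eqn:phi} holds. By Assumption~\ref{as:noise} and $DB\le1/4$,
\begin{align*}
\E[\phi^{k+1}]\le\E\Big[F^k-\frac\gamma4\|g^k\|^2\Big]+\frac D2\,\E[2\gamma re^k]+\gamma DC\le(1-\mu\gamma/2)\,\E[\phi^k]+\gamma DC .
\end{align*}
The second inequality uses Assumption~\ref{as:pl} and $0<D/2\le1-\beta/4\le1-\mu\gamma/2$. Iterating, and bounding the geometric series by $2/(\mu\gamma)$, proves Part~2. \qed

\subsection{Proof of Proposition~\ref{prop:pl}}\label{pf:pl}
\noindent Let $\rho=\mu\gamma(1-B)$, so that $0<\rho\le(1-B)\beta/(2-\beta)$. Assumption~\ref{as:pl} gives $\rho F^k\le\frac\gamma2(1-B)\|g^k\|^2$. By \eqref{eqn:reversePL} and $\gamma rL\le1/2$, we have $V^K\ge F^K/2$. It therefore suffices to prove
\begin{align}\label{eqn:contract}
\E[V^{k+1}]\le(1-\rho)\E[V^k]+\gamma C .
\end{align}
For $\beta=1$ we have $V^k=F^k$, and \eqref{eqn:contract} follows from \eqref{eqn:V}. For $\beta<1$ we have $\rho<\beta$. Using \eqref{eqn:young} with $\theta=(\beta-\rho)/(1-\beta)$, we may then replace \eqref{eqn:average} by
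\begin{align*}
u^k/\beta\le(1-\rho)re^k+\kappa\|\eta^k\|^2,\qquad\kappa=1+\frac{r\rho}{1-\rho/\beta}.
\end{align*}
Inserting this in \eqref{eqn:half} gives
\begin{align*}
V^{k+1}-(1-\rho)V^k\le\rho F^k+\frac\gamma2\Big(\kappa\|\eta^k\|^2-(1+r\rho)\|g^k\|^2\Big)\le\frac\gamma2\Big(\kappa\|\eta^k\|^2-(B+r\rho)\|g^k\|^2\Big).
\end{align*}
Now $B\le1-\rho/\beta$ implies $\kappa B\le B+r\rho$, and $\rho\le\beta/(2-\beta)$ implies $\kappa\le2$. Taking expectations proves \eqref{eqn:contract}. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}\label{pf:comp}
\noindent For random vectors $y=(y_1,\dots,y_n)$, consider the norm $N(y)=(\frac1n\sum_i\E\|y_i\|^2)^{1/2}$, and let $G=(\E\|g^k\|^2)^{1/2}$. The triangle inequality gives $N(h^k)\le G+\delta+\sigma$. The error $\eta^k$ is the average over $i$ of $(Q(h_i^k)-h_i^k)+(h_i^k-\nabla f_i(x^k))$. Hence
\begin{align*}
(\E\|\eta^k\|^2)^{1/2}\le qN(h^k)+\sigma\le qG+(1-q)\,\frac{\delta+2\sigma}{1-q}.
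\end{align*}
Squaring and using the convexity of $t\mapsto t^2$ gives the claim. \qed

\section{Conclusion}\label{sec:concl}
\noindent The worst-case bounds of \cite{bkm} follow from one smoothness estimate and one convexity estimate, joined by a single bound on the change of the gradient. Measured by $V^k$, the momentum method obeys the descent inequality of biased SGD. This reduces the non-convex bound to a telescoping sum and extends it to all $B<1$. We have not determined whether the step-size limit $\beta/((2-\beta)L)$ can be raised without weakening \eqref{eqn:sharp}.

\appendices
\section{Basic Facts}
\noindent For $a,b\in\mathbb{R}^d$ and $\theta>0$, expanding $\|\theta a-b\|^2\ge0$ gives Young's inequality
\begin{align}\label{eqn:young}
\|a+b\|^2\le(1+\theta)\|a\|^2+(1+1/\theta)\|b\|^2 .
\end{align}
Taking $y=x-\nabla f(x)/L$ in \eqref{eqn:smooth} gives the following bound, which is used only for Proposition~\ref{prop:pl}:
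\begin{align}\label{eqn:reversePL}
\|\nabla f(x)\|^2\le2L\big(f(x)-f^\star\big).
\end{align}

\end{document}
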